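# GAPLESSNESS SURVIVES A LEARNED ENCODING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A network cannot grok in loss if its training and population losses stay proportional. For the two-layer network with activation $z^k$, such a sandwich is known for representable modular targets under a frozen encoding, where the outputs form a linear space. We prove it for learned scalar encodings and separable polynomial targets that depend on both arguments. No bound is placed on the embeddings, weights or width. For targets of bounded degree, a random sample of $O(p\log p+p\,\mathrm{poly}(k))$ pairs keeps the clipped losses within a factor $k^{O(k)}$ at every parameter value. The unclipped losses obey the same bound below a loss threshold, and a threshold is necessary. With $k^{\Omega(k^2)}$ examples per token, the best constants in the sandwich approach the smallest and largest token frequencies. For fixed $k$, gaplessness therefore begins at $(1+o(1))p\log p$ samples. Explicit networks show that the factor $k^{\Theta(k)}$ and the sample scale $k^{\Theta(k^2)}$ are both of the right order in the exponent. The proof rests on a rigidity property of homogeneous polynomials, and the conclusion fails for other architectures of equally low rank.

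## 1 INTRODUCTION

Grokking needs a state in which the training data are fitted and the population is not (Power et al., 2022). If the parameter space has no such state, no optimiser can visit one. Anonymous (2027, Theorem 4) uses this observation for a holomorphic network on roots-of-unity inputs. For a representable target, every parameter value satisfies
$$c_S L_G\le L_S\le C_S L_G,$$
where $L_S$ is the training loss, $L_G$ is the population loss, and $c_S,C_S$ are the extreme eigenvalues of a Gram matrix. The proof requires the residual to lie in a fixed linear space, so the encoding must be frozen.

**The learned-encoding problem.** The same paper trains the embeddings, observes that the two losses usually still fall together, and leaves this unproved (its Appendix E.6). The outputs now form a nonlinear, noncompact family with about $2p$ complex degrees of freedom. Additive generalisation bounds do not settle the question, because they say nothing once the loss is below their error term. Low rank does not settle it either, because a rank-two matrix can match a rank-one target everywhere except at one unobserved entry.

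**Contributions.**

- **The sandwich under a learned encoding.** It holds at every parameter value for the clipped loss, and below a loss threshold for the squared loss. The sample size is nearly linear in $p$ and polynomial in $k$ (Theorem 3).
- **The optimal constants.** With enough examples per token, the role of $(c_S,C_S)$ passes to the extreme token frequencies (Theorem 5). This gives a sharp threshold at $p\log p$ samples (Corollary 6).
- **A rigidity theorem.** A network that approximately fits most pairs is close to a single monomial, at a distance linear in the error (Proposition 1).
- **Matching obstructions.** The dependence on $k$ and the loss threshold are necessary (Theorem 7). The sandwich fails for targets of one argument, for networks with biases, and for two-dimensional embeddings (Proposition 8).

## 2 SETUP

Let $p$ be an odd prime, $\omega=e^{2\pi i/p}$, $G=\mathbb Z_p^2$ and $k\ge2$. Each row $a$ and each column $b$ is a *token*, with a trainable embedding $x_a\in\mathbb C$ or $y_b\in\mathbb C$. The output is
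$$Y(a,b)=\sum_{j=1}^H v_j(W_{1j}x_a+W_{2j}y_b)^k=P(x_a,y_b),\qquad P(x,y)=\sum_{j=0}^k c_jx^jy^{k-j}.$$
Every form $P$ of degree $k$ occurs when $H\ge k+1$ (Anonymous, 2027, Proposition 1). We let $\theta=(P,x,y)$ range over all forms and embeddings. Our sandwiches therefore hold at every width, and our counterexamples at every width $H\ge k+1$.

**Tasks.** We consider $f(a,b)=f_1(a)+f_2(b)$, where $f_1,f_2:\mathbb Z_p\to\mathbb Z_p$ take each value at most $D$ times. Nonconstant polynomials of degree at most $D<p$ qualify. Examples are $ma+nb$ with $m,n\ne0$, and $a^2+b$, $a+b^2$, $a^2+b^2$. The target is
$$T(a,b)=g_ah_b,\qquad g_a=\omega^{f_1(a)},\quad h_b=\omega^{f_2(b)}.$$

**Losses.** The training set $S\subseteq G$ has size $N$, density $\rho=N/p^2$ and mean token count $d=N/p$. Write $\langle\cdot\rangle_S$ and $\langle\cdot\rangle_G$ for averages. Put $E=Y-T$ and $[z]=\min(|z|,1)$. The squared and clipped losses are
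$$L_S=\langle|E|^2\rangle_S,\qquad \bar L_S=\langle[E]^2\rangle_S,$$
and likewise for $G$.

**Conventions.** For a function on $\mathbb Z_p$, $\langle\phi\rangle$ is its mean and $\|\phi\|$ its root mean square. For a polynomial, $\|\cdot\|_1$ is the sum of the moduli of its coefficients. Put $\kappa=kD$. The letters $c,C$ denote positive absolute constants, and $K$ denotes a quantity $\kappa^{Ck}$. Their values may change between occurrences.

## 3 THE LEARNED CLASS AND ITS RIGIDITY

For $l,n\ge1$ with $l+n=k$, the choice $P=x^ly^n$, $x_a^l=g_a$, $y_b^n=h_b$ fits the target exactly. We measure the distance to these solutions after removing a symmetry. The output is unchanged if all $x_a$ are multiplied by one nonzero scalar, all $y_b$ by another, and $P$ is adjusted. A *gauge* is a choice of these two scalars and of $(l,n)$. In a gauge, set
$$R=P-x^ly^n,\qquad \xi_a=x_a^l/g_a-1,\qquad \zeta_b=y_b^n/h_b-1.$$
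With $r(a,b)=R(x_a,y_b)/T(a,b)$, we have
$$E/T=\xi_a+\zeta_b+\xi_a\zeta_b+r,\qquad |r|\le\|R\|_1\bigl(1+\max(|\xi_a|,|\zeta_b|)\bigr)^k.\tag{1}$$

**Proposition 1.** *There is an absolute constant $C_1$ such that the following holds with $\nu=\kappa^{-C_1}$. Suppose $p\ge1/\nu$, $0\le\eta\le\nu^k$, and $|E|\le\eta$ outside a fraction $\nu$ of $G$. Then in some gauge:*

- *(i) $\|R\|_1\le K\eta\le\frac12$;*
- *(ii) $|\xi_a|\le K\eta$ for all but a fraction $10^{-4}$ of rows, and $|\zeta_b|\le K\eta$ for all but a fraction $10^{-4}$ of columns.*

*(Proof: Appendix A.2.)*

The difficulty is that the embeddings may cluster at arbitrarily small scales while the coefficients diverge. We magnify one cluster on each side, where $P$ must be close to a product. Euler's identity for homogeneous polynomials then shows that the magnification was at most polynomial in $\kappa$.

## 4 THE SAMPLE GRAPH AND THE TWO PRINCIPAL THEOREMS

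### 4.1 The sample graph and its regularity

View $S$ as a bipartite graph on the $2p$ tokens, with $p\times p$ adjacency matrix $A_S$. The following quantities depend only on the training data.

- $d_-$ and $d_+$ are the smallest and largest token counts, divided by $d$.
- $d_-(\tau)$ is the smallest count, divided by $d$, that a token can be left with after discarding its examples whose labels $T(a,b)$ lie in $k$ closed discs of radius $\tau$.
- $\gamma=\|A_S-\rho\mathbf 1\mathbf 1^\top\|_{\rm op}/d$.

Thus $d_-(\tau)\le d_-\le1\le d_+$. For all complex $\phi,\psi$, the definition of $\gamma$ gives the mixing inequality
$$\bigl|\langle\phi(a)\psi(b)\rangle_S-\langle\phi\rangle\langle\psi\rangle\bigr|\le\gamma\|\phi\|\|\psi\|.\tag{2}$$

Put $\tau_0=1/(100\kappa)$, and fix a sufficiently large absolute constant $C_2$. Call $S$ *regular* if
$$d_+\le2,\qquad d_-(\tau_0)\ge\tfrac12,\qquad \max(\gamma,1/p)\le\kappa^{-C_2}.$$

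**Lemma 2.** *Draw $S$ uniformly without replacement. If $d\ge\log p$, then $\gamma\le C/\sqrt d$ with probability at least $1-p^{-3}$. If $N\ge p(C\log p+\kappa^C)$, then $S$ is regular with probability at least $1-1/p$. (Proof: Appendix A.3.)*

### 4.2 Gaplessness under a learned encoding

**Theorem 3.** *There is an absolute constant $C$ such that, with $K=\kappa^{Ck}$, every regular $S$ and every $\theta$ satisfy:*

- *(i) $K^{-1}\bar L_G\le\bar L_S\le K\bar L_G$;*
- *(ii) $K^{-1}L_G\le L_S\le KL_G$, provided $\min(L_S,L_G)\le\rho/K$;*
- *(iii) $[E(a,b)]^2\le Kp\,\bar L_S$ for every $(a,b)\in G$.*

*(Proof: Appendices A.4 and A.5.)*

The bounds are simultaneous in $\theta$, so they apply along every trajectory of every optimiser. By (iii), clipping is inactive on all of $G$ once $L_S<1/(Kp)$.

**Corollary 4.** *Decode the output to the nearest $p$-th root of unity. For regular $S$, the fraction of $G$ decoded incorrectly is at most $Kp^2L_S$. It is zero if $L_S\le1/(Kp^3)$.*

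*Proof.* A decoding error requires $|E|\ge\sin(\pi/p)\ge2/p$. Apply parts (i) and (iii). □

### 4.3 The optimal constants

Let $c_S^*$ and $C_S^*$ be the infimum and supremum of $\bar L_S/\bar L_G$ over all $\theta$ with $\bar L_G>0$.

**Theorem 5.** *Let $0<\varepsilon\le\frac14$ and $\tau=\varepsilon/\kappa$. If $\max(\gamma,1/p)\le\tau^{Ck^2}$ for a sufficiently large absolute $C$, then*
$$d_-(\tau)-8\varepsilon d_+\le c_S^*\le d_-,\qquad d_+\le C_S^*\le(1+8\varepsilon)d_+.$$
*(Proof: Appendix A.6.)*

Corrupting the embedding of the rarest token gives the ratio $d_-$. When $d_-(\tau)$ is close to $d_-$, no coordinated change of weights and embeddings hides error much better than that.

**Corollary 6.** *Draw $S$ uniformly without replacement and let $p\to\infty$. If $d\ge\log p$ and $k^2\log\kappa=o(\log d)$, then $c_S^*-d_-\to0$ and $C_S^*-d_+\to0$ in probability. For fixed $k,D,\beta$, the following hold with probability tending to one:*

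- *(i) if $N\le\beta p\log p$ with $\beta<1$, then $c_S^*=0$;*
- *(ii) if $N\ge\beta p\log p$ with $\beta>1$, then $c_S^*$ exceeds a positive constant depending only on $\beta$, and $C_S^*\le9$;*
- *(iii) if $N/(p\log p)\to\infty$, then $\bar L_S=(1+o(1))\bar L_G$ uniformly in $\theta$.*

*(Proof: Appendix A.7.)*

## 5 SHARPNESS

In this section $S$ is any training set with $p\le N\le p^2/2$.

**Theorem 7.** *For every separable target:*

- *(i) if $k$ exceeds an absolute constant and $d\le k^{k^2/6}$, some $\theta$ has $\bar L_G>0$ and $L_S\le k^{-k/3}\bar L_G$;*
- *(ii) $L_G$ is unbounded on $\{L_S\le d_+\rho\}$;*
- *(iii) if $k\ge35$, then $L_G$ is unbounded on $\{L_S\le(35/k)^k\}$.*

*(Proof: Appendix A.8.)*

Parts (ii) and (iii) show separately that the threshold in Theorem 3(ii) must contain the factors $\rho$ and $k^{-\Omega(k)}$.

Part (i) gives a second transition. Take $D$ bounded, $k$ large, and a random sample of the size required by Lemma 2. Then $1/c_S^*=k^{\Theta(k)}$ throughout the range $d\le k^{k^2/6}$. Once $d\ge k^{Ck^2}$, Theorem 5 with $\varepsilon=1/100$ gives $1/c_S^*\le3$. At a fixed training fraction, the change occurs at $k\asymp\sqrt{\log p/\log\log p}$.

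**Proposition 8.** *In each of the following settings there are networks with $L_S\to0$ and $\liminf\bar L_G\ge1/(8d)$:*

- *(i) the present architecture, with a target depending only on $a$;*
- *(ii) any separable target, with hidden biases, $k\ge4$ and sufficient width;*
- *(iii) any separable target, with embeddings in $\mathbb C^2$ and sufficient width.*

*(Proof: Appendix A.9.)*

## 6 RELATED WORK

**Grokking and representability.** The architecture, its fixed-encoding class and the rank bound for learned embeddings appear in Kam et al. (2026) and Anonymous (2027). Theorem 4 of the latter is the result extended here. Mohamadi et al. (2024) and Huang and Li (2025) give generalisation bounds for other networks on modular addition. Xu et al. (2026) obtain grokking in ridge regression from directions that the sample does not see. Theorem 3 rules out the nonlinear counterpart of those directions in the present model.

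**Matrix completion.** Srebro et al. (2004) and Foygel and Srebro (2011) bound the generalisation error of low-rank or norm-constrained matrices with an additive term. Multiplicative comparisons are available under incoherence and locality assumptions on the fitted matrix (Keshavan et al., 2010; Zilber and Nadler, 2022). Kelner et al. (2023) remove incoherence by giving up some rows and columns. Stable rank-one recovery (Cosse and Demanet, 2021) and order-optimal exact recovery (Yan et al., 2026) concern the output of a particular convex program. Our comparison covers every network, with no additive term and no discarded token. Proposition 8 shows that it cannot follow from a rank bound alone.

**Borrowed tools.** Controlling completion through the spectral gap of the sample follows Heiman et al. (2014) and Bhojanapalli and Jain (2014). Lemma A.1 adapts the elementary root-distance estimate associated with Cartan's lemma. Lemma A.2 uses the regularity theorem of Tidor and Yu (2024). The row-and-column splitting in Theorem 5 is the usual analysis-of-variance decomposition. Diverging factors, used in our counterexamples, are a known feature of low-rank fitting with missing data (Gillis and Glineur, 2011).

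## 7 DISCUSSION

Learning the encoding preserves gaplessness and changes the diagnostic. Token counts, label spread and a spectral gap replace the Gram matrix of the frozen model. The sample cost rises to order $p\log p$, since every token must be seen. The fixed-encoding theorem needs far fewer samples and remains the stronger statement for its own class.

We have not optimised the constants, and the bounds give no numerical guarantee at the experimental size $p=97$. The theorems compare losses. They do not show that training converges, and they do not exclude a delay between the crossings of an accuracy threshold. Whether gradient descent from random initialisation can approach the networks of Theorem 7 remains open.

## REPRODUCIBILITY STATEMENT

There are no experiments. Appendix A contains the proofs and states the external results they use.

## A PROOFS

Every statement about rows below has a counterpart for columns, with the same proof.

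### A.1 Preliminary estimates

A disc of radius $t$ contains at most $tp+1$ of the $p$-th roots of unity. Hence, for every $z\in\mathbb C$,
$$\#\{a:|g_a-z|\le t\}\le D(tp+1).\tag{3}$$
In particular, the full set $G$ is regular when $p\ge\kappa^{C_2}$.

Fix a gauge. Define the row polynomial and its size by
$$R_a(y)=P(x_a,y)-g_ay^n,\qquad m_a=\|R_a\|_1.$$
Write $m'_b$ for the column counterpart. The coefficient of $y^n$ gives
$$|c_l(1+\xi_a)-1|\le m_a,\qquad\text{and so}\quad |x_a|^l\le2(1+m_a)\ \text{ if }\|R\|_1\le\tfrac12.\tag{4}$$

**Lemma A.1.** *Let $0<\tau\le1$ and $K_\tau=(48k/\tau)^k$. For each row $a$ there is a union $U_a$ of at most $k$ closed discs of radius $\tau$ such that*
$$m_a\le K_\tau\bigl(|E(a,b)|+|\zeta_b|\bigr)$$
*whenever $|\zeta_b|\le\tau/2$ and $T(a,b)\notin U_a$.*

*Proof.* Assume $R_a\ne0$. Centre the discs at $g_az^n$, where $z$ ranges over the roots of $R_a$, and put $s=\tau/(12k)$.

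We have $|y_b|^n\le3/2$. If $|y_b-z|<s$, integration along the segment gives $|y_b^n-z^n|\le6ks=\tau/2$. Since $|h_b-y_b^n|\le\tau/2$, this would put $T(a,b)$ in $U_a$. Every root therefore satisfies $|y_b-z|\ge s$, and so
$$1+|z|\le3+|y_b-z|\le(4/s)|y_b-z|.$$
Factoring $R_a$ now gives $m_a\le(4/s)^k|R_a(y_b)|$. Finally, $R_a(y_b)=E-T\zeta_b$. □

**Lemma A.2.** *For all $S$, $\theta$ and $\eta\ge0$, the fractions of $S$ and of $G$ on which $|E|>\eta$ differ by at most $Ck\gamma^{1/4}$. Consequently $|\bar L_S-\bar L_G|\le Ck\gamma^{1/4}$.*

*Proof.* We use the following case of Theorem 1.3 of Tidor and Yu (2024). Let $V_1,V_2\subset\mathbb R^5$ be finite, let $F$ be a real polynomial of degree at most $m$ on $\mathbb R^{10}$, and let $0<s<1$. Each $V_i$ has a partition into $O((m/s)^5)$ parts such that the products of parts on which $\mathbf 1\{F>0\}$ is nonconstant cover at most a fraction $s$ of $V_1\times V_2$.

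Represent row $a$ by $(x_a,g_a,a)\in\mathbb C^2\times\mathbb R$, and columns likewise. The last coordinate makes the points distinct. The polynomial $|P(x,y)-gh|^2-\eta^2$ has degree at most $2k$. Take $s=k\gamma^{1/4}$; the cases $\gamma=0$ and $s\ge1$ are trivial. There are $J=O(\gamma^{-5/4})$ row parts $A_i$.

The indicator of $\{|E|>\eta\}$ lies between two $\{0,1\}$-valued functions of the form $\sum_{i\le J}\mathbf 1_{A_i}(a)\psi_i(b)$, whose $G$-averages differ by at most $s$. By (2), the $S$- and $G$-averages of either function differ by at most
$$\gamma\sum_i\sqrt{|A_i|/p}\le\gamma\sqrt J\le C\gamma^{3/8}.$$
This proves the first claim. The second follows from $[E]^2=\int_0^1\mathbf 1\{|E|^2>u\}\,du$. □

### A.2 Proposition 1

Call a pair *bad* if $|E|>\eta$. All constants $c,C$ in this proof, including those in $K$, are independent of $C_1$. We choose $C_1$ last, so that $K\eta$ is smaller than any required fixed power of $1/\kappa$.

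**Step 1: a cluster on each side.** Choose a column $b_*$ in which at most half the pairs are bad, and put $Q_1(x)=P(x,y_{b_*})/h_{b_*}$. At least $p/2$ rows satisfy
$$|Q_1(x_a)-g_a|\le\eta,\qquad\text{and hence}\qquad \tfrac12\le|Q_1(x_a)|\le2.\tag{5}$$
By (3), $Q_1$ is nonconstant. Assign each such row to a root of $Q_1$ nearest to $x_a$. Some root $z$ receives at least $p/(2k)$ rows.

For these rows put $\sigma_a=|x_a-z|>0$. Every root $z'$ satisfies
$$\tfrac12\max(\sigma_a,|z-z'|)\le|x_a-z'|\le2\max(\sigma_a,|z-z'|).$$
If $\sigma_a\ge\sigma_{a'}$, factoring $Q_1$ gives
$$4\ge|Q_1(x_a)/Q_1(x_{a'})|\ge4^{1-k}\sigma_a/\sigma_{a'}.$$
The $\sigma_a$ therefore occupy $O(k)$ dyadic ranges. One range $[\sigma,2\sigma)$ contains at least $cp/k^2$ rows.

Cover the disc of radius $2\sigma$ about $z$ by $O(k^2)$ squares of diameter $\sigma/k$. One square contains the embeddings of a set $A_0$ of at least $cp/k^4$ of these rows. Rescale $x$ so that $\sigma/k=1$, and let $\alpha$ be one of those embeddings. Then $|x_a-\alpha|\le1$ on $A_0$, and every root of $Q_1$ is at distance at least $k$ from $\alpha$. Thus $q_1(s)=Q_1(\alpha+s)$ satisfies
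$$|q_1(0)|\ge\tfrac12,\qquad |q_1(s)|\le2(1+1/k)^k\le6\quad(|s|\le1).$$
By Cauchy's estimate its coefficients have modulus at most $6$. It is therefore $6k^2$-Lipschitz on the unit disc.

The column construction gives $Q_2$, $B_0$, $\beta$ and $q_2(u)=Q_2(\beta+u)$ with the same properties.

**Step 2: an interpolation grid.** Put $\delta=c/(Dk^6)$ with $c$ small. Draw $a_0,\dots,a_k$ from $A_0$ and $b_0,\dots,b_k$ from $B_0$, uniformly and independently. We require three events.

1. The $g_{a_i}$ are pairwise more than $\delta$ apart, and so are the $h_{b_j}$.
2. No pair $(a_i,b_j)$ is bad.
3. All but a fraction $10^{-4}$ of rows form no bad pair with any $b_j$, and likewise for columns and the $a_i$.

By (3) and $p\ge1/\delta$, the first fails with probability at most $Ck^6D\delta\le1/4$. The second fails with probability at most $Ck^{10}\nu$. By Markov's inequality, the third fails with probability at most $Ck^5\nu$. Fix a choice satisfying all three.

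By (5) and the Lipschitz bound, the nodes $x_{a_i}-\alpha$ are at least $\delta/(12k^2)$ apart. They lie in the unit disc, so their Lagrange basis polynomials have coefficient norm at most $(24k^2/\delta)^k$. The same holds for the column nodes.

Let $F(s,u)=P(\alpha+s,\beta+u)$. The difference $F(s,u)-q_1(s)q_2(u)$ has degree at most $k$ in each variable, and modulus at most $4\eta$ on the grid. Interpolation gives
$$\|F-q_1q_2\|_1\le K\eta.\tag{6}$$

**Step 3: the centres are bounded.** We show that $\max(|\alpha|,|\beta|)\le144k^2/\delta$. By symmetry, we may assume $|\beta|\ge\max(|\alpha|,1)$. Euler's identity reads
$$(\alpha+s)\partial_sF+(\beta+u)\partial_uF=kF.$$
Write $q_2(u)=\sum_jw_ju^j$, with $w_{k+1}=0$, and put $\mu=k-\alpha q_1'(0)/q_1(0)$. Insert (6), set $s=0$, and divide by $\beta q_1(0)$. Comparing coefficients gives
$$\Bigl|(j+1)w_{j+1}-\frac{\mu-j}{\beta}w_j\Bigr|\le K\eta\qquad(0\le j\le k).\tag{7}$$

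Two values of $q_2$ on the unit disc differ by at least $\delta/2$, so $\sum_{j\ge1}|w_j|\ge\delta/4$. Together with (7) and $|w_j|\le6$, this gives
$$\delta/4\le6k(|\mu|+k)/|\beta|+kK\eta.$$
As $kK\eta\le\delta/8$, we obtain
$$|\beta|\le48k(|\mu|+k)/\delta.\tag{8}$$

Suppose $|\mu|\ge2k$. Then $|\mu-j|\ge(|\mu|+k)/3$, so (7) and (8) imply
$$|w_j|\le(144k/\delta)\bigl((k+1)|w_{j+1}|+K\eta\bigr).$$
Descending from $w_{k+1}=0$ takes $k+1$ steps, each costing a factor $\kappa^C$. Hence $|w_0|\le K\eta$, contradicting $|w_0|\ge1/2$. Therefore $|\mu|<2k$, and (8) proves the claim.

**Step 4: one monomial dominates.** By Step 3, translating (6) back costs only a factor $K$. Thus
$$\|P-Q_1Q_2\|_1\le K\eta,\qquad \|Q_1\|_1,\|Q_2\|_1\le K.$$
The coefficient matrix of $Q_1(x)Q_2(y)$ has rank one. The coefficient matrix of $P$ is antidiagonal, and has $\pm c_ic_j$ as a $2\times2$ minor for every $i\ne j$. It follows that $|c_ic_j|\le K\eta$.

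Let $c_l$ have the largest modulus, and put $n=k-l$. The grid embeddings have modulus at most $\kappa^C$, and $|P(x_{a_0},y_{b_0})|\ge1/2$. So $|c_l|\ge1/K$. Consequently $\sum_{j\ne l}|c_j|\le K\eta$, and
$$|c_lx_{a_i}^ly_{b_j}^n-g_{a_i}h_{b_j}|\le K\eta\qquad\text{for all }i,j.\tag{9}$$
Separation of the labels forces $l,n\ge1$. It then follows that $x_{a_0},y_{b_0}\ne0$.

Rescale so that $x_{a_0}^l=g_{a_0}$ and $y_{b_0}^n=h_{b_0}$. This multiplies $|c_j|$ by the old value of $|x_{a_0}|^j|y_{b_0}|^{k-j}$, which is at most $K$, and it preserves (9). Taking $i=j=0$ in (9) gives $|c_l-1|\le K\eta$, proving (i). Taking one index to be zero gives $|\xi_{a_i}|,|\zeta_{b_j}|\le K\eta$.

**Step 5: most tokens are accurate.** Let $a$ form no bad pair with any $b_j$. Apply Lemma A.1 with $\tau=\delta/2$. Each of its $k$ discs contains at most one of the $k+1$ labels $T(a,b_j)$, so some label lies outside $U_a$. Hence $m_a\le K\eta$, and (4) gives $|\xi_a|\le K\eta$. The third event of Step 2 now proves (ii). □

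### A.3 Lemma 2

We use Theorem 5.2 of Lei and Rinaldo (2015) in the following form. Suppose a graph on $m$ vertices has independent edges, each of probability at most $s/m$, where $s\ge\log m$. Then its adjacency matrix is within $C\sqrt s$ of its mean in operator norm, with probability at least $1-m^{-5}$.

Apply this to independent sampling at rate $\rho$, with $m=2p$ and $s=2d$. The sample size has mode $N$, so it equals $N$ with probability at least $1/(p^2+1)$. Conditioning on this event proves the first claim.

Hypergeometric variables obey the binomial Chernoff bounds (Hoeffding, 1963). Put $I(t)=t\log t-t+1$. For a variable of mean $\mu$, the lower tail at $t\mu$ for $t<1$, and the upper tail for $t>1$, are at most $e^{-\mu I(t)}$. In particular, the upper tail at $s$ is at most $(e\mu/s)^s$.

Let $1/p\le\tau\le1$, and take a $\tau$-net of the unit circle with at most $8/\tau$ points. A disc of radius $\tau$ meeting the circle lies in a disc of radius $3\tau$ about a net point. By (3), any $k$ such discs contain at most a fraction $4\kappa\tau$ of a token's $p$ labels. A union bound gives, for $\sigma>0$,
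$$\Pr\bigl(d_-(\tau)<d_--\sigma\bigr)\le2p(8/\tau)^k(4e\kappa\tau/\sigma)^{\sigma d}.\tag{10}$$

For $\tau=\tau_0$ and $\sigma=1/4$, the base of the last power is below $1/2$. Also, all token counts lie in $[3d/4,2d]$ except with probability $4pe^{-cd}$. These estimates, the bound on $\gamma$, and $p\ge d$ give regularity when $d\ge C\log p+\kappa^C$. □

### A.4 From the loss to the parameters

In a gauge, define
$$\Delta=\|R\|_1^2+\langle[\xi]^2\rangle+\langle[\zeta]^2\rangle.$$

**Lemma A.3.** *If $S$ is regular and $\bar L_S\le\kappa^{-Ck}$ for a sufficiently large absolute $C$, then some gauge has $\|R\|_1\le\frac12$ and $\Delta\le K\bar L_S$.*

*Proof.* Put $\eta=(2\bar L_S/\nu)^{1/2}$, which is at most $\nu^k$. At most a fraction $\nu/2$ of $S$ has $|E|>\eta$. By Lemma A.2 and the choice of $C_2$, at most a fraction $\nu$ of $G$ does. Take the gauge of Proposition 1.

Use Lemma A.1 with $\tau=\tau_0$, and set
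$$t=\frac{\tau_0}{2K_{\tau_0}},\qquad \phi_a=\min(|\xi_a|,t),\qquad \psi_b=\min(|\zeta_b|,t).$$
We claim that, whenever $T(a,b)\notin U_a$,
$$\phi_a\le2[E(a,b)]+2\psi_b+K\eta.\tag{11}$$
This is immediate if $|E|\ge t$ or $|\zeta_b|\ge t$. Otherwise Lemma A.1 gives $m_a\le1$. By (4), $|x_a|\le4$, and hence $|r|\le4^k\|R\|_1$. Now (11) follows from $\xi_a(1+\zeta_b)=E/T-\zeta_b-r$.

Multiply (11) by $\phi_a$, sum over training pairs with label outside $U_a$, and divide by $N$. Regularity, Cauchy–Schwarz and (2) give
$$\tfrac12\|\phi\|^2\le\|\phi\|\Bigl(K\sqrt{\bar L_S}+2\langle\psi\rangle+2\gamma\|\psi\|\Bigr).$$
Proposition 1(ii) gives $\langle\psi\rangle\le K\eta+\|\psi\|/100$, and $\gamma\le1/100$. Therefore
$$\|\phi\|\le K\sqrt{\bar L_S}+\tfrac1{10}\|\psi\|.$$
Adding the column counterpart yields $\|\phi\|+\|\psi\|\le K\sqrt{\bar L_S}$. Finally, $[\xi]\le\phi/t$, $[\zeta]\le\psi/t$ and $1/t\le K$. □

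### A.5 Theorem 3

Both $S$ and $G$ are regular. Let $(S',S'')$ be these two sets in either order.

**Parts (i) and (iii).** In any gauge, (1) implies
$$[E(a,b)]^2\le K\bigl(\|R\|_1^2+[\xi_a]^2+[\zeta_b]^2\bigr).\tag{12}$$
Indeed, this is trivial if $|\xi_a|\ge1$ or $|\zeta_b|\ge1$. Otherwise $|E|\le2|\xi_a|+|\zeta_b|+2^k\|R\|_1$.

If Lemma A.3 applies to $S'$, averaging (12) over $S''$ gives
$$\bar L_{S''}\le2K\Delta\le K\bar L_{S'}.$$
Also, (12) is everywhere at most $Kp\Delta\le Kp\bar L_{S'}$. If the lemma does not apply, then $\bar L_{S'}\ge1/K$, and both conclusions follow from $[E]\le1$.

**Part (ii).** Order the sets so that $L_{S'}\le L_{S''}$, and suppose $L_{S'}\le\rho\kappa^{-Ck}$ with $C$ large. Use the gauge, the discs and the number $t$ from the proof of Lemma A.3 for $S'$. Let $d'\ge d$ be the mean token count of $S'$.

At most $p\Delta/t^2\le KpL_{S'}\le d/4$ columns have $|\zeta_b|\ge t$. Each row therefore has at least $d'/4$ pairs in $S'$ with $|\zeta_b|<t$ and label outside $U_a$. If $m_a\ge1$, Lemma A.1 gives $|E|\ge m_a/(2K_{\tau_0})$ on all of them. With $u_a=m_a\mathbf 1\{m_a\ge1\}$ and $u'_b=m'_b\mathbf 1\{m'_b\ge1\}$, we conclude that
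$$\|u\|^2+\|u'\|^2\le KL_{S'}.\tag{13}$$

It remains to control entries where a large row meets a large column. By definition,
$$\sum_j|c_j||x_a|^j\le1+m_a.$$
For $j\ge l$ we have $k-j\le n$, so the column form of (4) gives $|y_b|^{k-j}\le2(1+m'_b)$. The terms of $P(x_a,y_b)$ with $j\ge l$ thus total at most $2(1+m_a)(1+m'_b)$ in modulus. The terms with $j<l$ satisfy the same bound by symmetry. Hence $|E|\le5(1+m_a)(1+m'_b)$, which implies
$$|E|^2\le C\bigl([E]^2+u_a^2+(u'_b)^2+u_a^2(u'_b)^2\bigr).$$

Average over $S''$. Use part (i) for the first term, and (13) with $d_+\le2$ for the next two. The last average is at most $\rho^{-1}\|u\|^2\|u'\|^2$. We obtain
$$L_{S''}\le K\bigl(L_{S'}+L_{S'}^2/\rho\bigr)\le2KL_{S'}.$$
Enlarging the absolute constant gives one value of $K$ for all three parts. □

### A.6 Theorem 5

Start from an exact monomial solution and set one token's embedding to zero. Then $|E|=1$ on that token's $p$ pairs and $E=0$ elsewhere. The loss ratio is the token's count divided by $d$. This proves $c_S^*\le d_-$ and $C_S^*\ge d_+$.

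For the other two bounds, write $L=\bar L_G$ and note that $K\le\tau^{-Ck}$. Put
$$M=4K_\tau+3,\qquad t=\tau^{C_3k},\qquad \lambda=\tau^{C_4k^2}.$$
We choose $C_3$, then $C_4$, then the constant in the theorem, each sufficiently large.

If $L\ge\lambda$, Lemma A.2 gives $|\bar L_S-L|\le\varepsilon L$, which suffices. Assume $L<\lambda$. Lemma A.3 for $G$ supplies a gauge with $\Delta\le KL$. Let
$$A=\{a:|\xi_a|\le t\},\qquad B=\{b:|\zeta_b|\le t\}.$$
Their complements have density at most $KL/t^2\le1/2$.

**Step 1: the accurate rectangle.** On $A\times B$ put $Z=\xi_a+\zeta_b+r$. There $|Z|,|E|\le1$, and (1) gives
$$\bigl|[E]^2-|Z|^2\bigr|\le5t\bigl([\xi_a]^2+[\zeta_b]^2+4^k\|R\|_1^2\bigr)=:e_0(a,b).\tag{14}$$

Write $Z=\phi(a)+\psi(b)+w(a,b)$, where $\phi,\psi$ are the row and column means of $Z$ on this rectangle, minus its overall mean. The three summands are orthogonal on $A\times B$. Extend $\phi,\psi$ by zero. They satisfy $|\phi|,|\psi|\le2$ and $\|\phi\|,\|\psi\|\le K\sqrt L$.

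The function $w$ is the mean of $Z$ plus the doubly centred part of $r$. Expanding $R$ in monomials writes $w$ as a sum of at most $k+2$ products of a row function and a column function. In each product, the two supremum norms multiply to at most $K\sqrt L$. Therefore
$$V=\mathbf 1_{A\times B}\bigl(|Z|^2-|\phi|^2-|\psi|^2\bigr)$$
is a sum of $O(k^2)$ products whose two root mean square norms multiply to at most $KL$. By (2) and orthogonality,
$$|\langle V\rangle_S-\langle V\rangle_G|\le K\gamma L\le\varepsilon L,\qquad \langle V\rangle_G=\langle\mathbf 1_{A\times B}|w|^2\rangle_G\ge0.\tag{15}$$

**Step 2: the remaining pairs.** Define $\Phi(a)=|\phi(a)|^2$ on $A$ and $\Phi(a)=[\xi_a]^2$ off $A$. Define $\Psi(b)$ in the same way. Take the discs $U_a$ of Lemma A.1 at radius $\tau$, and their column counterparts $U'_b$.

Let $a\notin A$ and $b\in B$. If $|\xi_a|\le M$, then (1) and the $2$-Lipschitz property of $[\cdot]^2$ give
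$$\bigl|[E]^2-\Phi(a)\bigr|\le2(1+M)^k\bigl([\zeta_b]+\|R\|_1\bigr).$$
If $|\xi_a|>M$, then $\Phi(a)=1$, and (4) gives $m_a\ge2K_\tau$. Lemma A.1 then gives $[E]^2=1$ unless $T(a,b)\in U_a$. In both cases $\Psi(b)\le2|\psi(b)|$.

On $A^c\times B^c$, both $[E]^2$ and $\Phi+\Psi$ lie in $[0,2]$.

To collect these errors, put
$$\chi(b)=2(1+M)^k\bigl([\zeta_b]+\|R\|_1\bigr)+2|\psi(b)|+2\cdot\mathbf 1_{B^c}(b),$$
define $\chi'(a)$ symmetrically, and let $e_1=e_0+\mathbf 1_{A^c}(a)\chi(b)+\mathbf 1_{B^c}(b)\chi'(a)$. On all of $G$,
$$\Phi\mathbf 1_{T\notin U_a}+\Psi\mathbf 1_{T\notin U'_b}+V-e_1\ \le\ [E]^2\ \le\ \Phi+\Psi+V+e_1.\tag{16}$$

**Step 3: averaging.** We have $\|\chi\|,\|\chi'\|\le\tau^{-Ck^2}\sqrt L$, with $C$ independent of $C_4$. The density bounds on $A^c,B^c$ and (2) give
$$\langle e_1\rangle_S\le Kt\,d_+L+\tau^{-Ck^2}(\sqrt L+\gamma)L\le\varepsilon d_+L.$$
Likewise $\langle e_1\rangle_G\le\varepsilon L$.

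Let $L_0=\langle\Phi\rangle+\langle\Psi\rangle+\langle V\rangle_G$, a sum of nonnegative terms. By (3), a token's discs contain at most a fraction $2\varepsilon$ of its labels in $G$. Averaging (16) over $G$ gives
$$(1-2\varepsilon)L_0-\varepsilon L\le L\le L_0+\varepsilon L,$$
so $(1-\varepsilon)L\le L_0\le(1+6\varepsilon)L$. Averaging over $S$ and using (15) gives
$$d_-(\tau)L_0-2\varepsilon d_+L\le\bar L_S\le d_+L_0+2\varepsilon d_+L.$$
Substituting the bounds on $L_0$ proves the theorem. □

### A.7 Corollary 6

Choose $\varepsilon\to0$ slowly enough that $\tau=\varepsilon/\kappa$ satisfies $k^2\log(1/\tau)=o(\log d)$. By Lemma 2 and $p\ge d$, Theorem 5 applies with probability tending to one. The Chernoff bound gives $d_+\le8$ with probability tending to one. For each fixed $\sigma>0$, the right side of (10) is eventually at most $2p^2e^{-3d}\le2/p$. Thus $d_-(\tau)-d_-\to0$ in probability, proving the first assertion.

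For (ii), choose $0<t<1$ with $\beta I(t)>1$. Then $\Pr(d_-\le t)\le2pe^{-dI(t)}\to0$. For (iii), the same tail bounds give $d_\pm\to1$.

For (i), a given row is unseen with probability
$$\prod_{j<N}\Bigl(1-\frac p{p^2-j}\Bigr)\ge p^{-\beta-o(1)}.$$
Two such events are negatively correlated, because $1-2s\le(1-s)^2$. Chebyshev's inequality shows that an unseen row exists with probability tending to one. Setting its embedding to zero in an exact solution gives $\bar L_S=0<\bar L_G$. □

### A.8 Theorem 7

Let $A$ consist of the $\lfloor p/(2d)\rfloor$ rows with the fewest training examples. Together they have at most $p/2$ examples, which is a fraction at most $1/(2d)$ of $S$. Hence some set $B$ of at least $p/2$ columns satisfies
$$S\cap(A\times B)=\varnothing,\qquad |A||B|/p^2\ge1/(8d).\tag{17}$$

**Part (i).** Put $n=k-1$, $m=\lfloor k/2\rfloor$ and $X=k^{k/4}$. Rotate $g$ and $h$ by opposite angles, which preserves $T$. By pigeonholing, we can arrange that $|\arg g_a|\le\pi/n$ on a set $A'\subseteq A$ with $|A'|\ge|A|/n$.

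Let $q(z)=\sum_{j\le m}\binom nj(z-1)^j$, so that $\|q\|_1\le3^k$. Define the degree-$k$ form
$$P(x,y)=xy^n-(X-1)(x/X)^kq(Xy/x).$$
Set $x_a=Xg_a$ on $A'$ and $x_a=g_a$ elsewhere. Each $y_b$ will be an $n$-th root of $h_b$. Off $B$, choose the root with $|\arg y_b|\le\pi/n$.

For $a\notin A'$ and large $k$,
$$|E|^2\le9^kX^{2-k}\le k^{-k^2/5}.$$
For $a\in A'$, put $z=y_b/g_a$. Direct substitution gives
$$|E|=(X-1)|z^n-q(z)|.$$
If $b\notin B$, then $|z-1|\le2\pi/n$, so
$$|z^n-q(z)|\le\sum_{j>m}\frac{(2\pi)^j}{j!}\le(C/k)^{k/2}.$$
It follows that
$$L_S\le k^{-k^2/5}+C^kk^{-k/2}/d.$$

Now choose the roots on $B$. For fixed $|z|=1$, the function $j\mapsto z^n-q(e^{2\pi ij/n}z)$ on $\mathbb Z_n$ has a Fourier coefficient of modulus $\binom nm\ge1$ at frequency $m$. So for each $(a,b)\in A'\times B$, at least one of the $n$ choices of $y_b$ gives $|E|\ge1$. For each $b\in B$, choose a root that does so for at least $|A'|/n$ rows. Then $\bar L_G\ge1/(8dk^2)$, and
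$$L_S/\bar L_G\le8k^2\bigl(dk^{-k^2/5}+C^kk^{-k/2}\bigr)\le k^{-k/3}$$
for $d\le k^{k^2/6}$ and large $k$.

**Part (ii).** Start from an exact solution with $P=xy^{k-1}$. Choose a row $a_0$ with at most $d$ examples, and set $y_b=0$ on its sampled columns. Those columns contain at most $d_+d^2$ training pairs, each with error one. Thus $L_S\le d_+\rho$ for every value of $x_{a_0}$. Letting $x_{a_0}\to\infty$ sends $L_G$ to infinity.

**Part (iii).** If $\deg Q\le k$, every table $Q(s_a-u_b)$ is a limit of network outputs. To see this, take
$$x_a=1+\epsilon s_a,\qquad y_b=1+\epsilon u_b,\qquad P(x,y)=y^kQ\bigl((x/y-1)/\epsilon\bigr),$$
and let $\epsilon\to0$.

Put $m=\lfloor(k-1)/2\rfloor$ and $q(z)=\sum_{j\le m}z^j/j!$. For large $\Lambda>0$, take
$$Q(z)=q(z)(1-z/\Lambda)^{m+1}+q(z-\Lambda)(z/\Lambda)^{m+1},$$
$$s_a=i\arg g_a+\Lambda\mathbf 1_A(a),\qquad u_b=-i\arg h_b-\Lambda\mathbf 1_B(b).$$
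Write $z=i(\arg g_a+\arg h_b)$, so that $|z|\le2\pi$ and $T=e^z$. On $S$ the table equals $Q(z)$ or $Q(\Lambda+z)$. Both tend to $q(z)$ as $\Lambda\to\infty$. Since $z$ is imaginary,
$$|q(z)-e^z|^2\le\Bigl(\frac{(2\pi)^{m+1}}{(m+1)!}\Bigr)^2\le(4\pi e/k)^k<(35/k)^k.$$
On $A\times B$ the table equals
$$Q(2\Lambda+z)=\frac{(2\Lambda)^m}{m!}\bigl(2+(-1)^{m+1}+o(1)\bigr),$$
which diverges. Taking $\Lambda$ large and then $\epsilon$ small proves the claim. □

### A.9 Proposition 8

Use the rectangle (17). In each case we construct outputs tending to $T+2\cdot\mathbf 1_{A\times B}$, which proves the claim.

**Part (i).** Here $T=g_a$. Take
$$P(x,y)=xy^{k-2}(y-x/\Lambda),\qquad y_b=1+2\cdot\mathbf 1_B(b)/\Lambda.$$
Set $x_a=\Lambda-g_a$ on $A$ and $x_a=g_a$ elsewhere, and let $\Lambda\to\infty$.

**Part (ii).** The $k$-th powers of affine functions span all polynomials of degree at most $k$. Take
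$$P(x,y)=x(1-x/\Lambda)\,y(1-y/\Lambda)+2xy/\Lambda^2.$$
Choose $x_a$ as in part (i). Set $y_b=\Lambda-h_b$ on $B$ and $y_b=h_b$ elsewhere, and let $\Lambda\to\infty$.

**Part (iii).** The $k$-th powers of linear forms span all forms of degree $k$. Take $P=x_1y_1^{k-1}+2x_2y_2^{k-1}$, with embeddings $(g_a,\mathbf 1_A(a))$ and $(h_b^{1/(k-1)},\mathbf 1_B(b))$. The output is exactly $T+2\cdot\mathbf 1_{A\times B}$. □
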